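\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\stably}{\stackrel{stably}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Growth rates for an urn with random multidrawing]
{A short proof of the growth rates and of the Central Limit Theorem
for an urn with random multidrawing and random addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crimaldi, Louis and Minelli found the exact growth rates of the two
colors in an urn with random sample sizes and random time-dependent
reinforcements, and deduced a Central Limit Theorem for the estimators
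of the reinforcement averages. We derive the rates from one elementary
martingale lemma, with no preliminary information on the long-run
behavior of the urn. The Central Limit Theorem then follows from a
single computation for equal and unequal averages. Its original
statement needs two corrections, as we show by examples.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Randomly reinforced urn; Multiple drawing;
Growth rate; Martingale; Stable convergence; Hypothesis testing.

\section{Introduction}\label{intro}

In the urn of Eggenberger and P\'olya \cite{EP}, each ball drawn is
put back with a fixed number of new balls of its own color. Crimaldi,
Louis and Minelli \cite{CLM22} let both the size of the sample and the
reinforcements be random. At time $n$ one draws $N_n$ balls, and each
of them brings $A_n$ or $B_n$ new balls of its color, according to
whether this color is $A$ or $B$. The factors $A_n$ and $B_n$ can be
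correlated and their laws can change with $n$.

Let $H_n$ and $K_n$ be the numbers of balls of the two colors, let
$S_n=H_n+K_n$, and suppose that $E[A_n]\to m_A$ and $E[B_n]\to m_B$.
The central result of \cite{CLM23}, Theorem~3.1 there, says that $K_n$
has exact order $n^{m_B/m_A}$ when $m_A>m_B$. This provides the
normalization in a Central Limit Theorem for the estimators of $m_A$
and $m_B$ \cite[Theorem~3.4]{CLM23}. (Throughout, statements and
numbering refer to the arXiv text of June 2022, which we have not
compared with the journal version.)

The proof of the rate in \cite{CLM23} has several stages. It takes
from \cite{CLM22} the facts that $K_n\to+\infty$, that $H_n/S_n\to1$
and that $H_n$ grows linearly. It then shows that $H_n/K_n^\theta$ is
eventually a supermartingale for $\theta>m_A/m_B$, which gives a
polynomial lower bound on $K_n$. This bound makes the conditional
drifts and second moments of the increments of
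$\ln(H_n/K_n^{m_A/m_B})$ summable, so that a criterion of Pemantle and
Volkov \cite{PV} applies. Yang, Hu, Li and Bai \cite{YHLB} treat
several colors and also proceed through divergence, limit proportions
and a polynomial lower bound. For single draws, the rate is due to May
and Flournoy \cite{MF}. In that setting Zhang, Hu, Cheung and Chan
\cite{ZHCC} give two proofs, under weak moment conditions. One is for
identically distributed reinforcements and rests on the limit theory
of branching processes. The other uses two supermartingales for each
color, together with preliminary growth estimates.

We show that all the preliminary stages can be dropped. A
non-decreasing sequence of positive integers $U_n$ leaves each value
at most once. Hence, if its jumps are at most $c$,
\[
\sum_{j\ge1}\Big(\frac{U_j-U_{j-1}}{U_{j-1}}\Big)^2
\le c^2\sum_{k\ge1}\frac1{k^2},
\]
however slowly it grows. So $\ln U_n$ equals the sum of the
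conditional means of the relative increments, up to a convergent
sequence (Lemma~\ref{key}). For $H_n$ and $K_n$ these conditional
means are in the ratio $E[A_j]:E[B_j]$, and the rate follows by
subtraction. The divergence of both colors and the limit of $H_n/S_n$
come out as consequences, and the same martingale gives the law of
large numbers that we need. No result of \cite{CLM22,CLM23} is used.
The only probabilistic theorems we quote are the convergence of
$L^2$-bounded martingales and, for the asymptotic normality, the
martingale Central Limit Theorem with the basic properties of stable
convergence.

The ingredients have precedents. The logarithm of a ratio of powers is
the functional used in \cite{PV,CLM23}. The comparison of each color
separately with $\sum_j1/S_j$ appears in \cite[Section~4]{ZHCC}, where
a pathwise bound of the above kind also serves to prove a law of large
numbers. Bounding a martingale in $L^2$ by summing over the values of
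a counter, and then computing modulo convergent sequences, is a
technique of Tarr\`es for vertex-reinforced random walks
\cite{T04,T11} (see also \cite{BSS}). Our contribution is to apply it
to the relative increments of each color, where it replaces the
earlier chain of estimates.

The rate theorem is proved under exactly the hypotheses of
\cite{CLM23}. The Central Limit Theorem is not correct as printed
there: one covariance entry lacks a factor, and centering at
$(m_A,m_B)$ requires the means to converge fast enough
(Remark~\ref{rem-corr}). Both amendments are already present in
\cite[Theorem~4.2]{YHLB}. We prove the amended statement, and also a
version that needs only the original hypotheses.

Section~\ref{model} fixes the notation, Section~\ref{main} contains
the two theorems, and Section~\ref{test} applies them to the test of
$m_A=m_B$. The lemma is proved in Appendix~\ref{app-tech}, and the
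textbook results we use are stated in Appendix~\ref{app-aux}.

\section{Model specification}\label{model}

The urn starts with $H_0=a\ge1$ balls of color $A$ and $K_0=b\ge1$
balls of color $B$. The sample at time $n\ge1$ has $N_n$ balls, of
which $X_n$ have color $A$ and $Y_n=N_n-X_n$ have color $B$. We set
\[
H_n=H_{n-1}+A_nX_n,\quad K_n=K_{n-1}+B_nY_n,\quad
S_n=H_n+K_n,\quad Z_n=H_n/S_n,
\]
and we count the balls drawn by $N_{A,n}=\sum_{j\le n}X_j$ and
$N_{B,n}=\sum_{j\le n}Y_j$. With
$\F_n=\sigma(N_j,X_j,A_j,B_j:j\le n)$, the assumptions are:
\begin{itemize}
\item[(A1)] $N_n$ takes values in $\{1,\dots,S_{n-1}\}$;
\item[(A2)] given $\F_{n-1}$ and $N_n$, the variable $X_n$ is
distributed as the number of balls of color $A$ among $N_n$ balls
drawn without replacement from the current urn;
\item[(A3)] $(A_n,B_n)$ is a pair of positive integers, independent of
$\F_{n-1}\vee\sigma(N_n,X_n)$.
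\end{itemize}
As in \cite{CLM23}, the variables $A_n,B_n,N_n$ are bounded by a
constant $C$, and the means $m_{A,n}=E[A_n]$ and $m_{B,n}=E[B_n]$
converge to limits $m_A\ge m_B$. We put $\rho=m_B/m_A\in(0,1]$ and
always assume
\begin{equation}\label{cond-means}
\sum_{n\ge1}\frac{|m_{B,n}-\rho\,m_{A,n}|}{n}<+\infty .
\end{equation}
This covers both cases of \cite{CLM23}. For $m_A>m_B$ it is equivalent
to the summability condition imposed there. For $m_A=m_B$ that paper
requires $m_{A,n}=m_{B,n}$, so that every term vanishes.

Write $E_j=E[\,\cdot\,|\F_{j-1}]$, $\nu_j=E_j[N_j]\in[1,C]$ and
$\kappa_j=E_j[N_j(N_j-1)]/\nu_j$. By (A2),
\begin{equation}\label{first}
x_j:=E_j[X_j]=\nu_j\frac{H_{j-1}}{S_{j-1}},\qquad
y_j:=E_j[Y_j]=\nu_j\frac{K_{j-1}}{S_{j-1}}.
\end{equation}
Counting ordered pairs of distinct balls in the sample gives
\begin{equation}\label{second}
\begin{gathered}
\frac{E_j[X_j^2]}{x_j}=1+\kappa_j\frac{H_{j-1}-1}{S_{j-1}-1},\qquad
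\frac{E_j[Y_j^2]}{y_j}=1+\kappa_j\frac{K_{j-1}-1}{S_{j-1}-1},\\
\frac{E_j[X_jY_j]}{y_j}=\kappa_j\frac{H_{j-1}}{S_{j-1}-1}.
\end{gathered}
\end{equation}
By (A3), for all functions $f$ and $g$,
\begin{equation}\label{factor}
E_j[f(A_j,B_j)\,g(X_j,Y_j)]=E[f(A_j,B_j)]\;E_j[g(X_j,Y_j)].
\end{equation}

The following conditions of \cite{CLM23}, in which $N$ and $Q$ may be
random, are assumed only where stated:
\begin{gather}
\nu_n\to N\quad\text{a.s.},\label{cond-N}\\
E_n[N_n^2]\to Q\ \text{ a.s.},\quad E[A_n^2]\to q_A,\quad
E[B_n^2]\to q_B,\quad E[A_nB_n]\to q_{AB}.\label{cond-Q}
\end{gather}
Under these conditions $\kappa_n\to\kappa:=Q/N-1\ge0$, and we set
\[
\sigma_A^2=q_A-m_A^2,\qquad \sigma_B^2=q_B-m_B^2,\qquad
c_{AB}=q_{AB}-m_Am_B .
\]
Limits of random variables are almost sure unless otherwise specified,
and $u_n\sim v_n$ means $u_n/v_n\to1$. A ratio with zero denominator
is taken to be $0$.

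\section{Main results}\label{main}

The case $m_A>m_B$ of part (b) below is \cite[Theorem~3.1]{CLM23}.

\begin{theorem}[Growth rates]\label{rates}\leavevmode
\begin{itemize}
\item[(a)] $K_n/H_n^{\rho}$ converges to a random variable $W$ with
values in $(0,+\infty)$. Moreover $Z_n\to Z$, where $Z=1$ if
$m_A>m_B$ and $Z=1/(1+W)\in(0,1)$ if $m_A=m_B$.
\item[(b)] Under \eqref{cond-N}, $n^{1-\rho}(1-Z_n)$ converges to a
random variable $\widetilde Z$ with values in $(0,+\infty)$, and
\[
\frac{H_n}{n}\to m_ANZ,\quad
\frac{K_n}{n^\rho}\to m_AN\widetilde Z,\quad
\frac{N_{A,n}}{n}\to NZ,\quad
\frac{N_{B,n}}{n^\rho}\to\frac{m_A}{m_B}N\widetilde Z .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{factor}, the increments of $H$ and $K$ at time $j$ have
conditional means $m_{A,j}x_j$ and $m_{B,j}y_j$. So, by \eqref{first}
and Lemma~\ref{key}(i), both
\begin{equation}\label{logs}
\ln H_n-\sum_{j\le n}m_{A,j}\frac{\nu_j}{S_{j-1}}
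\qquad\text{and}\qquad
\ln K_n-\sum_{j\le n}m_{B,j}\frac{\nu_j}{S_{j-1}}
\end{equation}
have finite limits. Subtract $\rho$ times the first from the second.
At least one ball is added at each step, so $\nu_j/S_{j-1}\le C/j$,
and $\sum_j(m_{B,j}-\rho m_{A,j})\nu_j/S_{j-1}$ converges by
\eqref{cond-means}. Hence $\ln K_n-\rho\ln H_n$ has a finite limit,
that is, $K_n\sim WH_n^\rho$ with $0<W<+\infty$. Since
$H_n+K_n\to+\infty$, this forces $H_n\to+\infty$. The limit of $Z_n$
now follows from $K_n/H_n\sim WH_n^{\rho-1}$.

(b) We have $x_j\to NZ>0$. Lemma~\ref{key}(ii), applied to $H_n$ and
to $1+N_{A,n}$, gives $H_n\sim m_ANZn$ and
\begin{equation}\label{NA}
N_{A,n}\sim\sum_{j\le n}x_j\sim NZn .
\end{equation}
By (a), $S_n=H_n/Z_n\sim m_ANn$ and $K_n\sim W(m_ANZ)^\rho n^\rho$.
With $\widetilde Z=WZ^\rho(m_AN)^{\rho-1}$, this gives
$K_n\sim m_AN\widetilde Zn^\rho$ and
$1-Z_n=K_n/S_n\sim\widetilde Zn^{\rho-1}$. Thus
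$y_j\sim N\widetilde Zj^{\rho-1}$, and Lemma~\ref{key}(ii), applied to
$1+N_{B,n}$, yields
\begin{equation}\label{NB}
N_{B,n}\sim\sum_{j\le n}y_j\sim N\widetilde Z\,n^\rho/\rho ,
\end{equation}
which is the last assertion.
\end{proof}

\begin{corollary}[Consistency of the estimators]\label{consistent}
Under \eqref{cond-N},
\[
\widehat m_{A,n}=\frac{\sum_{j\le n}A_jX_j}{N_{A,n}}\to m_A,\qquad
\widehat m_{B,n}=\frac{\sum_{j\le n}B_jY_j}{N_{B,n}}\to m_B .
\]
If \eqref{cond-Q} also holds, then, with sums over $j\le n$,
\[
\frac{\sum N_j}{n}\to N,\quad \frac{\sum N_j^2}{n}\to Q,\quad
\frac{\sum A_j^2X_j}{N_{A,n}}\to q_A,\quad
\frac{\sum B_j^2Y_j}{N_{B,n}}\to q_B,
\]
and $\sum A_jB_jX_jY_j/\sum X_jY_j\to q_{AB}$ on $\{N>1\}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{key}(ii), each summand in a numerator or denominator may
be replaced by its conditional mean, provided these means have a
divergent sum. This holds by $N_j\ge1$, \eqref{NA} and \eqref{NB}. For
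the last ratio we also use $E_j[X_jY_j]/y_j\to\kappa Z$, where
$\kappa\ge N-1$ because $Q\ge N^2$. The limits then follow from
\eqref{factor} and Toeplitz's lemma.
\end{proof}

\begin{remark}[On the hypotheses]
The convergence of \eqref{logs} does not use \eqref{cond-means}, and
$\nu_j/S_{j-1}$ lies between two positive multiples of $1/j$. So, if
$m_{B,n}-\rho m_{A,n}$ eventually keeps one sign, condition
\eqref{cond-means} is also necessary for $K_n/H_n^\rho$ to have a
limit in $(0,+\infty)$. Note also that Theorem~\ref{rates} uses (A2)
only through the first moments \eqref{first}.
\end{remark}

We turn to the fluctuations of the estimators. Their natural centers
are
\[
\overline m_{A,n}=\frac{\sum_{j\le n}m_{A,j}X_j}{N_{A,n}},\qquad
\overline m_{B,n}=\frac{\sum_{j\le n}m_{B,j}Y_j}{N_{B,n}},
\]
which reduce to $m_A$ and $m_B$ when the means do not depend on time.

\begin{theorem}[Central Limit Theorem for the estimators]\label{clt}
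Assume \eqref{cond-N} and \eqref{cond-Q}. Then
\begin{equation}\label{eq-clt}
\Big(\sqrt{N_{A,n}}\,(\widehat m_{A,n}-\overline m_{A,n}),\
\sqrt{N_{B,n}}\,(\widehat m_{B,n}-\overline m_{B,n})\Big)
\stably\Nor(0,\Sigma),
\end{equation}
where
\[
\Sigma=\begin{pmatrix}
\sigma_A^2(1+\kappa Z)&c_{AB}\,\kappa\sqrt{Z(1-Z)}\\[2pt]
c_{AB}\,\kappa\sqrt{Z(1-Z)}&\sigma_B^2(1+\kappa(1-Z))
\end{pmatrix}.
\]
In particular, $\Sigma=\diag(\sigma_A^2Q/N,\sigma_B^2)$ when
$m_A>m_B$. The centers $\overline m_{A,n},\overline m_{B,n}$ can be
replaced by $m_A,m_B$ if
\begin{equation}\label{cond-speed}
m_{A,n}-m_A=o(n^{-1/2})\qquad\text{and}\qquad
m_{B,n}-m_B=o(n^{-\rho/2}).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{factor}, the vectors
$D_j=\big((A_j-m_{A,j})X_j,\,(B_j-m_{B,j})Y_j\big)^\top$ are uniformly
bounded martingale differences. The vector in \eqref{eq-clt} is
$G_n\sum_{j\le n}D_j$, where
$G_n=\diag(N_{A,n}^{-1/2},N_{B,n}^{-1/2})$.

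Let $V_n=\sum_{j\le n}E_j[D_jD_j^\top]$. The three ratios in
\eqref{second} tend to $1+\kappa Z$, $1+\kappa(1-Z)$ and $\kappa Z$.
So \eqref{factor}, \eqref{NA}, \eqref{NB} and Toeplitz's lemma give
\[
\frac{(V_n)_{11}}{N_{A,n}}\to\Sigma_{11},\quad
\frac{(V_n)_{22}}{N_{B,n}}\to\Sigma_{22},\quad
\frac{(V_n)_{12}}{N_{B,n}}\to c_{AB}\kappa Z,\quad
\frac{N_{B,n}}{N_{A,n}}\to\frac{1-Z}{Z}.
\]
Therefore $G_nV_nG_n\to\Sigma$. Put $R_n=\diag(n^{-1/2},n^{-\rho/2})$.
By Theorem~\ref{rates}, $G_nR_n^{-1}$ tends to an invertible diagonal
matrix $G$, and so $R_nV_nR_n\to G^{-1}\Sigma G^{-1}$.
Theorem~\ref{mclt} gives
\[
R_n\sum_{j\le n}D_j\stably\Nor(0,G^{-1}\Sigma G^{-1}).
\]
Multiplying by $G_nR_n^{-1}$ and using \eqref{slutsky}, we obtain
\eqref{eq-clt}.

To change the centers, set
$e_j=(\sqrt{N_{A,j}}+\sqrt{N_{A,j-1}})(m_{A,j}-m_A)$. Then
\begin{equation}\label{bias}
\sqrt{N_{A,n}}\,(\overline m_{A,n}-m_A)
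=\frac1{\sqrt{N_{A,n}}}\sum_{j\le n}
\big(\sqrt{N_{A,j}}-\sqrt{N_{A,j-1}}\big)\,e_j .
\end{equation}
By \eqref{cond-speed} and \eqref{NA} we have $e_j\to0$, so
\eqref{bias} tends to $0$ by Toeplitz's lemma. The same argument, with
\eqref{NB}, applies to color $B$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem-corr}
Theorem~\ref{clt} differs from \cite[Theorem~3.4]{CLM23} in two
points, and in both the original statement fails.

First, that statement centers at $(m_A,m_B)$ without assuming
\eqref{cond-speed}. Take $N_n=1$ and $A_n\in\{1,2\}$ with
$P(A_n=2)=\frac12+\frac1{2\sqrt n}$. Take either $B_n=A_n$ (equal
averages) or $B_n=1$ (unequal averages). All the hypotheses of
\cite{CLM23} hold, but $e_j\to\sqrt Z>0$. By \eqref{eq-clt} and
\eqref{bias},
\[
\sqrt{N_{A,n}}\,(\widehat m_{A,n}-m_A)\stably\Nor(\sqrt Z,1/4),
\]
which is not centered. The example also shows that $o$ cannot be
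replaced by $O$ in \eqref{cond-speed}, which is Assumption~4 of
\cite{YHLB}.

Second, for $m_A=m_B$ the off-diagonal entry is given in \cite{CLM23}
as $c_{AB}\kappa$, with the same diagonal as ours. Take $a=b=2$,
$N_n=4$ and $A_n=B_n$ identically distributed with variance
$\sigma^2>0$. That matrix then has determinant
$\sigma^4[(1+3Z)(4-3Z)-9]\le\sigma^4(25/4-9)<0$, so it is not a
covariance matrix.
\end{remark}

\section{Test}\label{test}

This section plays no part in the proofs above. It gives the
normalization of the test statistic of \cite{CLM23} that corresponds
to $\Sigma$, and it shows that the test does not need
\eqref{cond-speed}. Set $T_n=N_{A,n}+N_{B,n}$,
$\tau^2=\sigma_A^2+\sigma_B^2-2c_{AB}\ge0$ and
\[
v_n=\frac{\sigma_A^2}{N_{A,n}}+\frac{\sigma_B^2}{N_{B,n}}
+\frac{\kappa\tau^2}{T_n}.
\]

\begin{corollary}[Difference of the estimators]\label{difference}
Assume \eqref{cond-N}, \eqref{cond-Q} and $\sigma_A^2,\sigma_B^2>0$.
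If \eqref{cond-speed} holds, or if $m_{A,n}=m_{B,n}$ for all $n$, then
\[
\frac{\widehat m_{A,n}-\widehat m_{B,n}-(m_A-m_B)}{\sqrt{v_n}}
\stably\Nor(0,1).
\]
\end{corollary}

\begin{proof}
Let $p_n=N_{A,n}/T_n$, which tends to $Z$, and let
$h_n=N_{A,n}N_{B,n}/T_n$. The scalar product of the vector in
\eqref{eq-clt} with $(\sqrt{1-p_n},-\sqrt{p_n})$ gives
\[
\sqrt{h_n}\,\big(\widehat m_{A,n}-\widehat m_{B,n}
-(\overline m_{A,n}-\overline m_{B,n})\big)\stably\Nor(0,s^2),
\]
where $s^2=(1-Z)\sigma_A^2+Z\sigma_B^2+\kappa\tau^2Z(1-Z)>0$. Also
$h_nv_n\to s^2$. Under \eqref{cond-speed} we can change the centers,
and the result follows.

Suppose now that $m_{A,j}=m_{B,j}=m_A+\varepsilon_j$, and put
$\eta_j=X_j-ZN_j$. Since $h_n\sim NZ(1-Z)n$, it suffices to show that
\begin{equation}\label{null}
\begin{split}
h_n(\overline m_{A,n}-\overline m_{B,n})
&=\sum_{j\le n}\varepsilon_j(X_j-p_nN_j)\\
&=\sum_{j\le n}\varepsilon_j\eta_j
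-\frac{\sum_{j\le n}\varepsilon_jN_j}{T_n}\sum_{j\le n}\eta_j
\end{split}
\end{equation}
is $o(\sqrt n)$ in probability. We have $Z_j-Z_{j-1}=\xi_j/S_j$, where
$\xi_j=(1-Z_{j-1})A_jX_j-Z_{j-1}B_jY_j$ satisfies $|\xi_j|\le C^2$ and
$E_j[\xi_j]=0$. So $Z_j-Z_{j-1}$ is within $C^4/j^2$ of the martingale
difference $\xi_j/S_{j-1}$, which is bounded by $C^2/j$. It follows
that $E|Z-Z_n|=O(n^{-1/2})$. Next, $\eta_j$ is the sum of the
martingale difference $X_j-Z_{j-1}N_j$ and of $(Z_{j-1}-Z)N_j$. Hence,
for any constants $c_j$,
\[
E\Big|\sum_{j\le n}c_j\eta_j\Big|
\le C\Big(\sum_{j\le n}c_j^2\Big)^{1/2}
+C\sum_{j\le n}|c_j|\,E|Z-Z_{j-1}| .
\]
This is $O(\sqrt n)$ for $c_j=1$ and $o(\sqrt n)$ for
$c_j=\varepsilon_j$. The fraction in \eqref{null} tends to $0$ by
Toeplitz's lemma, and the proof is complete.
\end{proof}

Let $\widehat v_n$ be obtained from $v_n$ by inserting the estimators
of Corollary~\ref{consistent}. Then $h_n\widehat v_n\to s^2$, so
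$\widehat v_n\sim v_n$. This is true on $\{N=1\}$ as well: the
estimator of $q_{AB}$ is bounded, and $\kappa=0$ on that event because
$N_j(N_j-1)\le C(N_j-1)$. If $z_{1-\theta}$ is the standard normal
quantile of order $1-\theta$, the rejection region
\[
\big\{\widehat v_n>0,\ \
\widehat m_{A,n}-\widehat m_{B,n}>z_{1-\theta}\sqrt{\widehat v_n}\big\}
\]
therefore has asymptotic level $\theta$ under the null hypothesis of
\cite{CLM23}, namely $m_{A,n}=m_{B,n}$ for all $n$. When $m_A>m_B$,
its probability tends to $1$, by Corollary~\ref{consistent} and
because $v_n\to0$.

\appendix

\section{A technical result}\label{app-tech}

Part (ii) of the lemma is a form of L\'evy's conditional
Borel--Cantelli lemma. We include its proof because it comes from the
same martingale as part (i).

\begin{lemma}\label{key}
Let $(U_n)_{n\ge0}$ be a sequence of positive integer random
variables, adapted to $(\F_n)$, with $0\le U_j-U_{j-1}\le c$ for a
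constant $c$. Set $u_j=E[U_j-U_{j-1}|\F_{j-1}]$. Then, almost surely:
\begin{itemize}
\item[(i)] $\ln U_n-\sum_{j\le n}u_j/U_{j-1}$ has a finite limit;
\item[(ii)] if $\sum_ju_j=+\infty$, then $U_n\sim\sum_{j\le n}u_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_j=(U_j-U_{j-1})/U_{j-1}$. The integers $U_{j-1}$ for which
$r_j\ne0$ are distinct, so
$\sum_jr_j^2\le c^2\sum_{k\ge1}k^{-2}\le2c^2$. The martingale
\[
M_n=\sum_{j\le n}\big(r_j-E[r_j|\F_{j-1}]\big)
=\sum_{j\le n}\frac{U_j-U_{j-1}-u_j}{U_{j-1}}
\]
satisfies $E[M_n^2]\le\sum_jE[r_j^2]\le2c^2$, and so it converges
almost surely. Now
\[
\ln U_n-\sum_{j\le n}\frac{u_j}{U_{j-1}}
=\ln U_0+M_n-\sum_{j\le n}\big(r_j-\ln(1+r_j)\big),
\]
and $0\le r-\ln(1+r)\le r^2$ for $r\ge0$. This proves (i).

If $\sum_ju_j=+\infty$, then (i) shows that $U_n$ cannot stay bounded.
Kronecker's lemma, applied to the convergent sums $M_n$, gives
$U_n-U_0-\sum_{j\le n}u_j=o(U_n)$, which is (ii).
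\end{proof}

\section{Auxiliary results and stable convergence}\label{app-aux}

We use two facts on real sequences, path by path. \emph{Toeplitz's
lemma}: if $w_j\ge0$, $\sum_jw_j=+\infty$ and $e_j\to e$, then
$\sum_{j\le n}w_je_j/\sum_{j\le n}w_j\to e$. \emph{Kronecker's lemma}:
if $(b_j)$ is positive, non-decreasing and unbounded, and
$\sum_jd_j/b_j$ converges, then $\sum_{j\le n}d_j=o(b_n)$.

Let $V$ be a random positive semidefinite matrix and $\mu$ a random
vector. Random vectors $\zeta_n$ converge \emph{stably} to
$\Nor(\mu,V)$ if, for every event $F$ and every vector $t$,
\[
E\big[\mathbf 1_F\,e^{it^\top\zeta_n}\big]\to
E\big[\mathbf 1_F\,e^{it^\top\mu-t^\top Vt/2}\big].
\]
If $\zeta_n\stably\Nor(0,V)$, and random matrices $L_n$ and vectors
$\mu_n$ converge in probability to $L$ and $\mu$, then
\cite[Chapter~3]{HL}
\begin{equation}\label{slutsky}
L_n\zeta_n+\mu_n\stably\Nor(\mu,LVL^\top).
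\end{equation}

\begin{theorem}[Martingale Central Limit Theorem]\label{mclt}
Let $(D_j)$ be uniformly bounded vector martingale differences for a
filtration $(\F_j)$, and let $R_n$ be deterministic matrices tending
to $0$. If
\[
R_n\sum_{j\le n}E[D_jD_j^\top|\F_{j-1}]\,R_n^\top\to V
\]
in probability, then $R_n\sum_{j\le n}D_j\stably\Nor(0,V)$.
\end{theorem}

This is \cite[Corollary~3.1]{HH}, or \cite[Theorem~6.1]{HL}, applied
for each $t$ to the array $(t^\top R_nD_j)_{j\le n}$. The filtration
does not depend on $n$, and the Lindeberg condition holds because the
entries tend to $0$ uniformly. An event outside $\bigvee_n\F_n$ is
handled by conditioning its indicator on this $\sigma$-field.

\end{document}
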